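# How Much Stochasticity Can Sample-Based Regularization Promote? A Sharp Trade-off Between Moments and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based regularization replaces entropy in continuous-action reinforcement learning by a term estimated from sampled actions alone. It can prevent deterministic optimal policies. We determine how much more it can guarantee when all distributions on $[-1,1]^n$ are allowed as policies. Consider any regularizer that is the expectation of a statistic of a fixed number of actions. Suppose that, for every Lipschitz reward, this statistic has a finite $p$-th moment under some optimal policy. We construct a Lipschitz reward for which every optimal policy has dimension at most $p/(p-1)$. We also construct a two-sample regularizer that guarantees dimension $\min\{n,p/(p-1)\}$. The limit is thus one for bounded statistics and $\min\{n,2\}$ for statistics of finite variance. For $n\ge2$, no such regularizer guarantees both finite variance and a policy density. For rewards of Hölder smoothness $\beta\le2$, the exact limit is $\min\{n,\beta p/(p-1)\}$.

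## 1 Introduction

Entropy regularization gives reinforcement learning (RL) a strong exploration guarantee. On a cube of actions, a bounded Q-function yields an optimal policy with a positive density. However, the usual entropy estimate evaluates that density, which many expressive policies cannot do cheaply.

To avoid densities, Zhou et al. [1] introduced sample-based regularization (SBR), which rewards a policy through a function of pairs of sampled actions. Their Theorem 4 considers unrestricted policies and Lipschitz Q-functions, and shows that a sufficiently steep energy distance rules out Dirac optimal policies. This leaves a wide gap to the guarantee of entropy. One might hope to close it with a better kernel, more samples, or an unbounded statistic of finite variance.

We show that, in the same setting, none of these changes closes the gap once actions have two or more coordinates. Our results are as follows.

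- **A barrier for every statistic.** For any fixed sample number, finite $p$-th moments at the optimum limit the guaranteed dimension to $p/(p-1)$ under Lipschitz rewards. The statistic need not be continuous or symmetric, and the regularizer need not be concave. The counterexamples are one-state problems with rewards arbitrarily close to any given one (Theorem 1).
- **A matching regularizer.** Two samples attain this limit whenever it is at most $n$ (Theorem 2).
- **One reward for all temperatures.** For a bounded continuous statistic, a single Lipschitz reward confines the optimal policies of all regularization weights to one set of dimension at most $3/2$ (Theorem 3).

All proofs are in Appendix A.

## 2 Preliminaries

**Notation:** The action space is $\mathcal A=[-1,1]^n$, and $\Delta$ is the set of all Borel probability measures on it. For $p\in[1,\infty]$, let $p'=p/(p-1)$, with $1'=\infty$ and $\infty'=1$. Let $S^r$ be the closed $r$-neighborhood of a set $S$.

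For $\beta>0$, put $m=\lceil\beta\rceil-1$. The Banach space $\Lambda^\beta$ consists of the functions on $\mathbb R^n$ whose derivatives of orders $0,\dots,m$ are bounded and whose $m$-th derivatives are $(\beta-m)$-Hölder. Thus $\Lambda^1$ is the space of bounded Lipschitz functions.

**Regularized RL:** Given a regularizer $\mathcal F$ and a weight $\alpha>0$, define

$$J_Q(q)\triangleq\mathbb E_{a\sim q}[Q(a)]+\alpha\mathcal F(q),\qquad V(Q)\triangleq\sup_{q\in\Delta}J_Q(q).$$

We call $q$ *$\eta$-optimal* for $Q$ if $J_Q(q)\ge V(Q)-\eta$, and *optimal* if $\eta=0$. The optimality condition of regularized RL [1, Theorem 1] asks for such a maximizer at each state $s$, with $Q=Q^*_\alpha(s,\cdot)$. In a one-state problem with reward $Q$, every finite Q-function equals $Q$ plus a constant. Hence every $Q$ arises from an MDP.

**Dimension:** A set *carries* $q$ if it has $q$-measure one. A set has packing dimension at most $d$ if it is a countable union of sets of upper box dimension at most $d$. Its Hausdorff dimension is then also at most $d$. We call $q$ *$d$-spread* if it gives zero mass to every Borel set of Hausdorff dimension less than $d$. A regularizer *guarantees dimension $d$* on $\Lambda^\beta$ if every optimal policy for every $Q\in\Lambda^\beta$ is $d$-spread.

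## 3 From Sample-Based Estimates to Low-Dimensional Policies

Section 3.1 defines our class of regularizers and gives a first limitation. Section 3.2 states the general barrier, and Section 3.3 gives instances that attain it. Section 3.4 treats the tuning of $\alpha$, and Section 3.5 discusses the results.

### 3.1 Limitations of Bounded Regularizers

Let $N\ge2$ and let $g:\mathcal A^N\to[-\infty,\infty]$ be Borel. The corresponding *$N$-sample regularizer* is

$$\mathcal F(q)\triangleq\mathbb E_{a_1,\dots,a_N\sim q}[g(a_1,\dots,a_N)],\tag{1}$$

where the samples are independent. We set $\mathcal F(q)=-\infty$ if $g$ is not integrable. We write $\|g\|_{p,q}$ for the norm in $L^p(q^{\otimes N})$.

The SBR of [1] is the case of a bounded continuous $g$ with $N=2$. Equation (1) also describes the expected objective when training uses a biased entropy estimate computed from $N$ actions, such as a nearest-neighbor estimate.

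**Proposition 1.** *Let $g$ be continuous with values in an interval of length $B>0$. For any continuous $\bar Q$, any $L>0$ and any integer $M\ge1$, there is a set $S$ of at most $M$ actions such that every $\eta$-optimal policy for $Q=\bar Q-L\operatorname{dist}(\cdot,S)$ satisfies*

$$\mathbb E_{a\sim q}[\operatorname{dist}(a,S)]\le\frac{\alpha BN^2/M+\eta}{L}.$$

For example, take $\bar Q=0$, $L=\alpha$ and $M=\lceil20BN^2\rceil$. Every optimal policy puts at least 90% of its mass on $M$ balls of radius $1/2$. The maximum-entropy policy, with density proportional to $e^{Q/\alpha}$, gives these balls mass at most $Me^{2\sqrt n}2^{-n}$.

### 3.2 The Moment–Dimension Barrier

We now allow unbounded statistics, and require moments only at an optimum.

**Definition 1.** *An $N$-sample regularizer is $(\beta,p)$-regular if every $Q\in\Lambda^\beta$ has an optimal policy $q$ with $\|g\|_{p,q}<\infty$.*

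The bound need not be uniform in $Q$. By rescaling $Q$, the definition does not depend on $\alpha$. Every bounded continuous $g$ is $(\beta,\infty)$-regular, because $\Delta$ is weakly compact.

**Theorem 1.** *Let $\alpha,\beta>0$ and $p\in(1,\infty]$, and let $\mathcal F$ be a $(\beta,p)$-regular $N$-sample regularizer.*

*(a) For a dense set of $Q\in\Lambda^\beta$, every optimal policy is carried by a set of packing dimension at most $\beta p'$.*

*(b) For all $Q$ in a dense $G_\delta$ subset of $\Lambda^\beta$, every optimal policy is carried by a set of Hausdorff dimension at most $\beta p'$.*

*(c) If $p<\infty$ and $\beta p'\le n$, then for a dense set of $Q\in\Lambda^\beta$, every optimal policy is singular with respect to Lebesgue measure.*

The bound $\beta p'$ depends on neither $N$ nor $n$. Part (b) shows that it holds for typical rewards in the sense of Baire category. Part (c) excludes densities even in the critical case $\beta p'=n$.

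### 3.3 Instances That Attain the Barrier

We use a repulsive kernel in the coordinates $x=\arccos a$, taken componentwise. These coordinates remove the boundary of the cube. On the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^n$, define

$$\Gamma_\rho(x)\triangleq\sum_{k\in\mathbb Z^n}e^{-|x+2\pi k|^2/\rho^2},\qquad W(x)\triangleq\int_0^1\frac{\Gamma_\rho(x)}{\rho^{t}\log^b(e/\rho)}\,\frac{d\rho}{\rho},$$

$$g(a,a')\triangleq-2^{-n}\sum_{\sigma\in\{\pm1\}^n}W(\arccos a-\sigma\odot\arccos a').\tag{2}$$

If $\beta p'\le n$, take $t=\beta p'-\beta$ and $b=2p'$. Otherwise, take $b=0$ and any $t$ in the nonempty interval $(n-\beta,n/p)$.

**Theorem 2.** *Let $\beta\in(0,2]$ and $p\in[1,\infty]$. The regularizer given by (2) is concave and $(\beta,p)$-regular, and it guarantees dimension $\min\{n,\beta p'\}$ on $\Lambda^\beta$. If $\beta p'>n$, every optimal policy for every $Q\in\Lambda^\beta$ has a density. If $p=\infty$, then $g$ is bounded and continuous.*

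Theorems 1 and 2 together give the exact trade-off.

**Corollary 1.** *Let $\beta\in(0,2]$ and $p\in[1,\infty]$. Over all $N$ and all $(\beta,p)$-regular $N$-sample regularizers, the largest dimension guaranteed on $\Lambda^\beta$ is $\min\{n,\beta p'\}$. For $p<\infty$, some such regularizer guarantees densities if and only if $\beta p'>n$.*

Table 1: The largest dimension that can be guaranteed.

| Statistic | Lipschitz rewards | Rewards with Lipschitz gradient |
|---|---|---|
| Bounded continuous, as in SBR | $1$ | $\min\{n,2\}$ |
| Finite variance at the optimum | $\min\{n,2\}$ | $\min\{n,4\}$ |
| Finite $p$-th moment at the optimum | $\min\{n,p'\}$ | $\min\{n,2p'\}$ |

### 3.4 Tuning the Regularization Weight

The algorithm of [1] adjusts $\alpha$ after seeing the task, whereas Theorem 1 fixes $\alpha$ first. For bounded continuous statistics, a slightly weaker barrier holds against every tuning rule.

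**Theorem 3.** *Let $g$ be bounded and continuous, and let $\beta>0$. For a dense set of $Q\in\Lambda^\beta$, there is one set of packing dimension at most $3\beta/2$ that carries every optimal policy for every $\alpha>0$.*

### 3.5 Discussion on the Trade-off

**Origin of the exponent** The following heuristic guides the proof. Suppose a policy is spread over $r^{-d}$ cells of side $r$. Keep about $M$ random cells and reweight them. The expected regularizer changes only through samples that fall in the same cell, and Hölder's inequality bounds this change by about $r^{-d/p}/M$. A reward in $\Lambda^\beta$ can favor the kept cells by about $r^\beta$, so $M\approx r^{-\beta-d/p}$ cells suffice. Repeating the step iterates the map $d\mapsto\beta+d/p$, whose fixed point is $\beta p'$.

**Scope** The barriers assume unrestricted policies, a fixed $N$, and a statistic that does not depend on the reward. A restricted class, such as squashed Gaussians, can impose a density by construction. The barriers bound the set that carries the mass, whose closure may be larger. We do not claim that Theorem 1 is sharp for $\beta>2$, or that the factor $3/2$ in Theorem 3 is necessary.

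## 4 Related Work

**Regularization in RL** Geist et al. [2] develop a general theory of regularized MDPs. Yang et al. [3] study which regularizers give sparse policies on finite action sets. Zhou et al. [1] give the non-Dirac guarantee from which we start. Functionals of the form (1) go back to Halmos [4], and entropy has no unbiased estimate from a fixed number of samples [5]. That fact concerns one functional. It does not exclude a different regularizer with a similar effect on policies.

**Dimension of energy minimizers** The closest results concern pairwise energies. Balagué et al. [6] bound the dimension of local minimizers from below in terms of the strength of repulsion. For repulsion of order $|x|^{-t}$ with $0<t<n-2$, their bound is $t+2$. Theorem 2 follows this principle, with the kernel chosen to meet the moment condition at the critical exponent.

In the other direction, Chafaï et al. [7] study when radial fields confine Riesz equilibrium measures to spheres. Kryvonos and Matzke [8] show that, for $-2<t\le n-2$, Riesz equilibrium measures on polytopes lie on faces of dimension at most $\lceil t\rceil+1$. Carrillo and Shu [9] design kernels with fractal-like minimizers. These results use the structure of particular kernels. To our knowledge, neither a bound valid for all kernels of all orders nor its relation to moments was known.

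**Proof techniques** Adding a summable series of bumps to an objective is the method of smooth variational principles [10]. Our reweighting of random cells is that of Horvitz and Thompson [11]. Lemma 3 is the standard bias bound for V-statistics.

## 5 Conclusion

For unrestricted policies and rewards of smoothness $\beta\le2$, the best fixed-sample regularizer with finite $p$-th moments at the optimum guarantees dimension exactly $\min\{n,\beta p/(p-1)\}$. Two samples attain this value, and more samples do not raise it. The sharp limit for smoother rewards remains open.

## A Proofs for Section 3

### A.1 Basic Lemmas and Proof of Proposition 1

Whenever $V$ is finite, it is $1$-Lipschitz in the supremum norm.

**Lemma 1.** *For nonempty $S\subset\mathbb R^n$ and $r\in(0,1]$, there is a function $\chi_{S,r}:\mathbb R^n\to[0,1]$ that vanishes on $S$, equals one outside $S^r$, and has $\Lambda^\beta$-norm at most $c_0r^{-\beta}$. Here $c_0$ depends only on $n$ and $\beta$.*

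*Proof.* Convolve the indicator of $\{\operatorname{dist}(\cdot,S)>r/2\}$ with a standard mollifier of radius $r/4$. Derivatives of order $i$ are $O(r^{-i})$. Interpolating between orders $m$ and $m+1$ bounds the Hölder seminorm. □

**Lemma 2.** *Suppose that $V$ is finite and that $Q_j=Q_{j-1}-h_j$ converges uniformly to $Q$. Suppose that $h_j\ge0$ and $V(Q_j)\ge V(Q_{j-1})-\ell_j$ for $j>j_0$. Then every $\eta$-optimal $q$ for $Q$ satisfies $\mathbb E_q[h_j]\le\eta+\sum_{i\ge j}\ell_i$ for $j>j_0$.*

*Proof.* Since $Q\le Q_{j-1}-h_j$, we have

$$V(Q_{j-1})-\sum_{i\ge j}\ell_i-\eta\le V(Q)-\eta\le J_Q(q)\le V(Q_{j-1})-\mathbb E_q[h_j].\qquad\square$$

**Lemma 3.** *Let $g$ take values in an interval of length $B$. Let $q_M$ be the empirical measure of $M$ independent draws from $q$. Then $\mathbb E[\mathcal F(q_M)]\ge\mathcal F(q)-BN^2/M$.*

*Proof.* The value $\mathcal F(q_M)$ averages $g$ over all $M^N$ tuples of indices. A tuple of distinct indices contributes $\mathcal F(q)$ in expectation. The remaining tuples form a fraction at most $N^2/M$. □

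*Proof of Proposition 1.* Apply Lemma 3 to an optimal policy for $\bar Q$. Some outcome satisfies $J_{\bar Q}(q_M)\ge V(\bar Q)-\alpha BN^2/M$. Let $S$ be its support, so that $J_Q(q_M)=J_{\bar Q}(q_M)$. Any $\eta$-optimal $q$ for $Q$ then satisfies

$$V(\bar Q)-\alpha BN^2/M-\eta\le J_Q(q)\le V(\bar Q)-L\,\mathbb E_q[\operatorname{dist}(a,S)].\qquad\square$$

### A.2 Proof of Theorem 1

The main tool discards cells of a policy at a small cost in the objective.

**Lemma 4 (Thinning).** *Let $p\in(1,\infty]$, let $Q$ be continuous with $V(Q)$ finite, and let $q$ be $\eta$-optimal with $\|g\|_{p,q}<\infty$. Let $\Pi$ be a finite Borel partition of $\mathcal A$, with positive weights $w(C)\ge q(C)$. For $0<\tau\le1/(16N^2)$, put*

$$G\triangleq V(Q)-Q(a_1)-\alpha g(a_1,\dots,a_N),\qquad\omega\triangleq\sup\{\|G\mathbf 1_E\|_{p,q}:q^{\otimes N}(E)\le N^2\tau\}.$$

*Then there are $\mathcal K\subset\Pi$ and a policy $q'$ carried by $\bigcup\mathcal K$ such that*

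$$V(Q)-J_Q(q')\le8\eta+8\omega(N^2\tau)^{1/p'},\tag{3}$$

$$\tau^{1/p'}\sum_{C\in\mathcal K}w(C)^{1/p}\le4\sum_{C\in\Pi}w(C).\tag{4}$$

*Proof.* Put each cell $C$ in $\mathcal K$ independently with probability $\theta_C=\min\{1,(w(C)/\tau)^{1/p'}\}$. Then

$$q(C)\,(\theta_C^{-p'}-1)\le\tau.\tag{5}$$

The left side of (4) has expectation at most $\sum_Cw(C)$. Hence (4) fails with probability at most $1/4$.

Let $\mu=\sum_{C\in\mathcal K}\theta_C^{-1}q|_C$ and $Z=\mu(\mathcal A)$. We have $\mathbb EZ=1$, and (5) gives

$$\operatorname{Var}Z=\sum_Cq(C)^2(\theta_C^{-1}-1)\le\tau.$$

By Chebyshev's inequality, $Z<1-1/(2N)$ has probability at most $1/4$. Outside this event, $Z^N\ge1/2$.

Let $Y=\int G\,d\mu^{\otimes N}$. This integral exists because $\mu$ has a bounded density with respect to $q$. If $Z>0$, then

$$Y=Z^N\big(V(Q)-J_Q(\mu/Z)\big),$$

and otherwise $Y=0$. Thus $Y\ge0$.

Let $n_C$ count the coordinates of $(a_1,\dots,a_N)$ that lie in $C$. By independence,

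$$\mathbb EY=\int GD\,dq^{\otimes N},\qquad D\triangleq\prod_C\theta_C^{-(n_C-1)_+}\ge1.$$

Reveal the coordinates one at a time. Coordinate $i+1$ multiplies $D$ by $\theta_C^{-1}$ if it lands in an already occupied cell $C$, and leaves $D$ unchanged otherwise. At most $i$ cells are occupied, so (5) gives

$$\int D^{p'}dq^{\otimes N}\le\prod_{i=1}^{N-1}(1+i\tau)\le e^{N^2\tau/2}\le1+N^2\tau.$$

Since $(D-1)^{p'}\le D^{p'}-1$, it follows that $\|D-1\|_{p',q}\le(N^2\tau)^{1/p'}$.

The event $D>1$ requires two coordinates in a common cell with $\theta_C<1$. Such cells have $q(C)<\tau$, so this event has probability at most $N^2\tau$. Since $\int G\,dq^{\otimes N}\le\eta$, Hölder's inequality gives

$$\mathbb EY\le\eta+\omega(N^2\tau)^{1/p'}.$$

By Markov's inequality, $Y>4\mathbb EY$ has probability at most $1/4$. Some outcome avoids all three bad events, and for it $q'=\mu/Z$ satisfies the claim. □

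In the rest of the appendix, $r_j=2^{-j}$, $\ell_j=j^{-4}r_j^\beta$ and $c_1=(1-2^{-\beta})^{-1}$. Let $\Pi_j$ be the grid partition of $\mathcal A$ into cubes of side $r_j$.

*Proof of part (a).* Fix a nonempty open set $O\subset\Lambda^\beta$. We construct a suitable $Q\in O$ in three steps.

**Step 1: a uniform moment bound.** Let $V_K(Q)$ be the supremum of $J_Q(q)$ over policies with $\|g\|_{p,q}\le K$. For large integers $K$, the function $V_K$ is finite and $1$-Lipschitz in the supremum norm. The closed sets $\{V_K=V\}$ cover $\Lambda^\beta$ by regularity.

By Baire's theorem, $O$ contains a closed ball $\mathcal B$ of positive radius on which $V_K=V$ for one $K$. Hence there is $K'>0$ such that, for every $Q\in\mathcal B$ and every $\eta>0$, some $\eta$-optimal policy has $\|G\|_{p,q}\le K'$.

**Step 2: the reward.** Define the decreasing sequence $\tau_j$ by $16K'(N^2\tau_j)^{1/p'}=\ell_j$, that is,

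$$\tau_j^{-1}=N^2(16K'j^4)^{p'}r_j^{-\beta p'}.\tag{6}$$

Choose $j_0$ so large that $N^2\tau_{j_0}\le1/16$ and $c_0\sum_{j>j_0}j^{-2}$ is less than the radius of $\mathcal B$. Let $Q_{j_0}$ be the center of $\mathcal B$, and let $\mathcal K_{j_0}=\emptyset$.

For $C\in\Pi_j$ and $C'\in\Pi_{j-1}$, write $C\sim C'$ if their distance is at most $3r_j$. Each $C'$ is related to at most $10^n$ cubes $C$.

Suppose that we have $Q_{j-1}\in\mathcal B$, a family $\mathcal K_{j-1}\subset\Pi_{j-1}$, and positive weights $v_{j-1}$ on $\mathcal K_{j-1}$ with sum at most one. Take an $(\ell_j/16)$-optimal policy $q_j$ for $Q_{j-1}$ from Step 1. For $C\in\Pi_j$, set

$$w_j(C)=q_j(C)+\frac1{|\Pi_j|}+10^{-n}\sum_{C'\in\mathcal K_{j-1}:\,C\sim C'}v_{j-1}(C').$$

These weights sum to at most $3$. Lemma 4 with $\tau=\tau_j$ gives a family $\mathcal K_j$ whose union $S_j$ carries an $\ell_j$-optimal policy for $Q_{j-1}$. Define

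$$v_j(C)=\tfrac1{12}\tau_j^{1/p'}w_j(C)^{1/p}\quad(C\in\mathcal K_j),\qquad Q_j=Q_{j-1}-j^{-2}r_j^\beta\chi_{S_j,r_j}.$$

By (4), the weights $v_j$ sum to at most one. By Lemma 1, the functions $Q_j$ stay in $\mathcal B$ and converge in $\Lambda^\beta$ to some $Q\in\mathcal B$.

The $j$-th penalty vanishes on $S_j$, so $V(Q_j)\ge V(Q_{j-1})-\ell_j$. Write $U_j=S_j^{r_j}$. By Lemma 2, every $\eta$-optimal $q$ for $Q$ satisfies

$$q(\mathcal A\setminus U_j)\le c_1j^{-2}+\eta j^2r_j^{-\beta}.\tag{7}$$

**Step 3: a covering bound.** We claim that, for each $i>j_0$ and all sufficiently large $j$, the set $U_i\cap\dots\cap U_j$ is covered by $O(1/\tau_j)$ balls of radius $(1+\sqrt n)r_j$.

Let $a$ lie in this intersection. For $i\le k\le j$, choose $C_k\in\mathcal K_k$ within distance $r_k$ of $a$, and put $y_k=v_k(C_k)/\tau_k$. For $k>i$ we have $C_k\sim C_{k-1}$ and $\tau_k\le\tau_{k-1}$. Therefore

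$$y_k=\frac1{12}\Big(\frac{w_k(C_k)}{\tau_k}\Big)^{1/p}\ge c_2\,y_{k-1}^{1/p},\qquad c_2\triangleq\frac{10^{-n}}{12}.$$

Since $\mathcal K_i$ is finite, $y_i$ has a positive lower bound independent of $a$. From any positive starting point, the iterates of the nondecreasing map $y\mapsto c_2y^{1/p}$ converge to $c_2^{p'}$. Thus $v_j(C_j)\ge c_2^{p'}\tau_j/2$ for all large $j$, uniformly in $a$. At most $2c_2^{-p'}/\tau_j$ cubes have so large a weight, which proves the claim.

By (6), each set $\bigcap_{j\ge i}U_j$ has upper box dimension at most $\beta p'$. By (7) with $\eta=0$ and the Borel–Cantelli lemma, the union of these sets carries every optimal policy. □

*Proof of part (b).* Call a reward *$k$-thin* if there is a finite family of balls with $\sum\operatorname{diam}^{\beta p'+1/k}\le2^{-k}$ whose union has mass at least $1-2^{-k}$ under every optimal policy. Let $O_k$ be the interior of the set of $k$-thin rewards.

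Every $Q$ constructed in part (a) lies in $O_k$. To see this, first choose $i>j_0$ with $c_1\sum_{j\ge i}j^{-2}\le2^{-k-1}$. Next choose $j$ so large that the cover from Step 3 satisfies the bound on diameters. By (7), there is $\eta>0$ such that every $\eta$-optimal policy gives $U_i\cap\dots\cap U_j$ mass at least $1-2^{-k}$. Finally, if $\|Q'-Q\|_\infty\le\eta/2$, every optimal policy for $Q'$ is $\eta$-optimal for $Q$.

Hence each $O_k$ is open and dense, and $\bigcap_kO_k$ is a dense $G_\delta$ set. For a reward in this set, let $E_k$ be the union of its $k$-th family of balls. By the Borel–Cantelli lemma, $\liminf_kE_k$ carries every optimal policy. This set has zero $d$-dimensional Hausdorff measure for every $d>\beta p'$. □

*Proof of part (c).* Start from any $Q_{i_0}\in\Lambda^\beta$. Given $Q_{i-1}$, fix an optimal $q$ with $\|g\|_{p,q}<\infty$. For large $j$, apply Lemma 4 on $\Pi_j$ with

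$$\eta=0,\qquad w(C)=q(C)+r_j^n,\qquad\tau=2^{ip'}r_j^n.$$

The weights sum to $1+2^n$, and $\tau^{1/p'}w(C)^{1/p}\ge2^ir_j^n$. So (4) gives

$$|\mathcal K|\,r_j^n\le4(1+2^n)2^{-i}.$$

The loss in (3) is at most $8\omega N^{2/p'}2^ir_j^{n/p'}$. Since $|G|^p$ is integrable, $\omega\to0$ as $j\to\infty$. Since $n/p'\ge\beta$, we can choose $j=j_i$, larger than all earlier choices, so that the loss is at most $i^{-4}r_{j_i}^\beta$. Let $S_i=\bigcup\mathcal K$ and

$$Q_i=Q_{i-1}-i^{-2}r_{j_i}^\beta\chi_{S_i,r_{j_i}}.$$

The limit $Q$ is within $c_0\sum_{i>i_0}i^{-2}$ of the starting reward, and this distance is arbitrarily small for large $i_0$. Let $U_i$ be the closed $r_{j_i}$-neighborhood of $S_i$. It has Lebesgue measure $O(2^{-i})$. Lemma 2 gives $q(\mathcal A\setminus U_i)\le c_1i^{-2}$ for every optimal $q$ for $Q$. Hence the Lebesgue-null set $\liminf_iU_i$ carries every optimal policy. □

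### A.3 Proof of Theorem 2

Here $\lesssim$ hides constants that may depend on $Q,\alpha,n,\beta,p,t$. Put $\psi(\rho)=\rho^{-t}\log^{-b}(e/\rho)$. Both parameter choices have $t<n$. For $\rho\le1$, we have $\Gamma_\rho\le\Gamma_1\lesssim1$. If $p=\infty$, then $\int_0^1\psi(\rho)\,d\rho/\rho<\infty$, so $W$ and $g$ are bounded and continuous.

**Fourier representation.** For a probability measure $\mu$ on $\mathbb T$, let $\hat\mu(\xi)=\int e^{-i\xi\cdot x}d\mu(x)$. Poisson summation gives

$$e_\mu(\rho)\triangleq\iint\Gamma_\rho(x-y)\,d\mu\,d\mu=(4\pi)^{-n/2}\rho^n\sum_{\xi\in\mathbb Z^n}e^{-\rho^2|\xi|^2/4}|\hat\mu(\xi)|^2.\tag{8}$$

By Tonelli's theorem,

$$I(\mu)\triangleq\iint W(x-y)\,d\mu\,d\mu=\sum_\xi W_\xi|\hat\mu(\xi)|^2,\qquad W_\xi=(4\pi)^{-n/2}\int_0^1\psi(\rho)\rho^ne^{-\rho^2|\xi|^2/4}\frac{d\rho}\rho.$$

Each $W_\xi$ is positive and finite. For $\xi\ne0$, restricting the integral to $[1/(2|\xi|),1/|\xi|]$ gives

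$$W_\xi\gtrsim|\xi|^{t-n}\log^{-b}(e|\xi|).\tag{9}$$

The functional $I$ is convex, weakly lower semicontinuous, and finite at the uniform measure.

For $q\in\Delta$, let $\tilde q$ be the law of $\sigma\odot\arccos a$, where $a\sim q$ and $\sigma$ is an independent uniform sign vector. The map $q\mapsto\tilde q$ is an affine, weakly continuous bijection onto the probability measures on $\mathbb T$ that are invariant under coordinate sign changes. Its inverse is the push-forward by $\cos$.

Since $W$ is also invariant under sign changes, $\mathcal F(q)=-I(\tilde q)$. Thus $\mathcal F$ is concave, optimal policies exist, and they have finite $I(\tilde q)$.

**Smoothing an optimal policy.** Let $q$ be optimal for $Q\in\Lambda^\beta$, and put $\mu=\tilde q$. For $r\in(0,1]$, let $\mu_r$ be the law of $x+r\zeta$, where $x\sim\mu$ and $\zeta$ is an independent standard Gaussian vector. This law is invariant under sign changes, so it corresponds to a competing policy.

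The function $Q\circ\cos$ belongs to $\Lambda^\beta$. Passing from $\mu$ to $\mu_r$ changes its mean by $O(r^\beta)$. For $\beta\le1$, this follows from the Hölder bound. For $1<\beta\le2$, it follows from Taylor's formula and $\mathbb E\zeta=0$. Optimality now gives

$$\sum_\xi W_\xi\big(1-e^{-r^2|\xi|^2}\big)|\hat\mu(\xi)|^2=I(\mu)-I(\mu_r)\lesssim r^\beta.$$

Taking $r=1/R$ and using (9), we obtain

$$\sum_{R\le|\xi|<2R}|\hat\mu(\xi)|^2\lesssim R^{n-t-\beta}\log^b(eR)\qquad(R\ge1).\tag{10}$$

For $p<\infty$, Jensen's inequality, Minkowski's inequality and $\Gamma_\rho\lesssim1$ also give

$$\|g\|_{p,q}\le\|W(x-y)\|_{L^p(\mu\otimes\mu)}\lesssim\int_0^1\psi(\rho)\,e_\mu(\rho)^{1/p}\frac{d\rho}\rho.\tag{11}$$

**The case $d\triangleq\beta p'\le n$.** Here $t+\beta=d$. Insert (10) into (8) and sum over dyadic $R$. There are $O(\log(e/\rho))$ shells with $R\le1/\rho$, and each contributes $O(\rho^d\log^b(e/\rho))$. Because of the Gaussian factor, all remaining shells together satisfy the same bound, as does the term $\xi=0$. Hence

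$$e_\mu(\rho)\lesssim\rho^d\log^{b+1}(e/\rho).$$

Two independent draws from $\mu$ are within distance $\rho$ with probability at most $e\cdot e_\mu(\rho)$. Therefore $\iint\operatorname{dist}(x,y)^{-d_0}d\mu\,d\mu<\infty$ for every $0<d_0<d$.

A Borel set that carries a nonzero measure of finite $d_0$-energy has Hausdorff dimension at least $d_0$ [12, Theorem 4.13]. Applying this to restrictions of $\mu$ shows that $\mu$ is $d$-spread. The map $\arccos$ is locally Lipschitz on the relative interior of each of the finitely many faces of the cube, including the cube itself. So taking preimages under $\cos$ does not increase Hausdorff dimension, and $q$ is $d$-spread.

For finite $p$, we have $t=d/p$ and $b=2p'$. The right side of (11) is therefore at most a constant times

$$\int_0^1\log^{-2+1/p}(e/\rho)\,\frac{d\rho}\rho.$$

This is finite, since $\beta p'\le n$ implies $p>1$.

**The case $\beta p'>n$.** Here $t+\beta>n$, so (10) gives $\sum_\xi|\hat\mu(\xi)|^2<\infty$. Thus $\mu$ has a density. So does $q$, because $\cos$ is a local diffeomorphism outside a null set. In particular, $q$ is $n$-spread. Equation (8) gives $e_\mu(\rho)\lesssim\rho^n$, so for finite $p$ the bound (11) is finite because $t<n/p$. □

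### A.4 Proof of Theorem 3

Put $\lambda=1/\alpha$ and $\Phi_Q(\lambda)=\max_q\{\lambda\mathbb E_q[Q]+\mathcal F(q)\}$. This function of $\lambda$ is convex and $\|Q\|_\infty$-Lipschitz. Let $g$ take values in an interval of length $B>0$. Starting from any $Q_{j_0}\in\Lambda^\beta$, we define

$$Q_j=Q_{j-1}-j^{-2}r_j^\beta\chi_{S_j,r_j}$$

for finite sets $S_j$ chosen below. These functions are uniformly bounded. Their limit $Q$ is arbitrarily close to the starting reward when $j_0$ is large.

Cut $[0,j]$ at the multiples of $\sqrt{\ell_j}$. Also cut it wherever the right derivative of $\Phi_{Q_{j-1}}$ first reaches or exceeds a multiple of $\sqrt{\ell_j}$. This gives $O(j/\sqrt{\ell_j})$ intervals. Each has length at most $\sqrt{\ell_j}$, and slopes in its interior differ by at most $\sqrt{\ell_j}$.

For each interval, take a maximizer $q$ at its midpoint. The line $\lambda\mapsto\lambda\mathbb E_q[Q_{j-1}]+\mathcal F(q)$ supports $\Phi_{Q_{j-1}}$ there, so it lies within $\ell_j$ of $\Phi_{Q_{j-1}}$ on the closed interval. Draw $M=\lceil BN^2/\ell_j\rceil$ samples from $q$. The gap

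$$\Phi_{Q_{j-1}}(\lambda)-\lambda\mathbb E_{q_M}[Q_{j-1}]-\mathcal F(q_M)$$

is nonnegative and convex in $\lambda$. By Lemma 3, its expectation is at most $2\ell_j$ at each endpoint. For some outcome, the two endpoint gaps sum to at most $4\ell_j$, and then the gap is at most $4\ell_j$ on the whole interval.

Let $S_j$ collect the points of these outcomes over all intervals. Then

$$|S_j|=O(j\ell_j^{-3/2})=O(j^7r_j^{-3\beta/2}),$$

and $\Phi_{Q_j}\ge\Phi_{Q_{j-1}}-4\ell_j$ on $[0,j]$.

Now fix $\alpha>0$. For $j>\max\{j_0,1/\alpha\}$, we have $V(Q_j)\ge V(Q_{j-1})-4\alpha\ell_j$. Lemma 2 gives $q(\mathcal A\setminus S_j^{r_j})\le4\alpha c_1j^{-2}$ for every optimal $q$ for $Q$. By the Borel–Cantelli lemma, $q$ is carried by $\liminf_jS_j^{r_j}$. This set does not depend on $\alpha$, and the bound on $|S_j|$ shows that its packing dimension is at most $3\beta/2$. □
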